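\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[text={440pt,620pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ol}{\overline}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Lower bounds for optimal discrete choice designs]{Complexity lower bounds for optimal discrete choice designs with large choice sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A locally $D$-optimal approximate design for a discrete choice experiment with $m$ unstructured alternatives solves a convex problem whose only data are the $m$ utilities and the choice set size $k$. Röttger, Kahle and Schwabe used graph Laplacians to reduce the number of variables from $\binom mk$ to $\binom m2$. We prove limits on any further reduction. Fix a rational $\rho\in(0,1)$ and let $k=\rho m$. It is NP-complete to decide whether some $D$-optimal design uses every choice set, even for utilities arbitrarily close to $(\rho,1,\dots,1)$. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a design of efficiency $1-\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Unconditionally, for infinitely many $m$, every description of the optimality region of full support by polynomial inequalities has degree sum $2^{\Omega(m^{1/30})}$, already on a plane in parameter space. These bounds do not concern fixed $k$ or fixed accuracy.
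\end{abstract}
\maketitle

\section{Introduction}

In a discrete choice experiment, respondents see several alternatives and name the one they prefer. The standard model for their answers is the multinomial logit model of \citet{McF}. We study its simplest form, with $m$ unstructured alternatives. Alternative $u$ has a utility $\pi_u>0$ and is selected from a choice set with probability proportional to $\pi_u$. All choice sets have size $k$. An approximate design is a probability distribution on the $\binom mk$ choice sets. It is locally $D$-optimal if it maximizes the determinant of the Fisher information at $\pi$.

For paired comparisons, that is $k=2$, \citet{GS} and \citet{KRS} gave polynomial inequalities for regions of parameters in which a given support is optimal. \citet{RKS} treat all $k$. They view the information matrix as a graph Laplacian and derive the dual problem
\begin{equation}\label{eq:dual}
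\max_\Gamma\ \log\det\begin{pmatrix}0&-\one^T\\ \one&-\Gamma/2\end{pmatrix}
\quad\text{subject to}\quad
\sum_{\{u,v\}\subseteq C}\pi_u\pi_v\Gamma_{uv}\le (m-1)\Big(\sum_{u\in C}\pi_u\Big)^2 ,
\end{equation}
where $\Gamma$ is conditionally negative definite and $C$ runs through the choice sets. This problem has only $\binom m2$ variables, and their algorithm solves it quickly in examples. For $k=2$ they also obtain rational formulas whenever the support graph is decomposable. The easiest case is full support, where the optimality region is cut out by a short explicit list of inequalities.

Problem \eqref{eq:dual} still has one constraint for every choice set, but all of its coefficients come from just $m$ numbers. One may therefore hope to complete the reduction, and to find algorithms and descriptions of optimality regions whose size is polynomial in $m$ for every $k$. We prove three lower bounds against this. They hold for $k=\rho m$, where $\rho\in(0,1)$ is any fixed rational number, and for $\pi$ in any fixed neighborhood of $(\rho,1,\dots,1)$ in the maximum norm.
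\begin{enumerate}
\item[1.] Deciding whether some $D$-optimal design has full support is NP-complete (Theorem~\ref{thm:np}).
\item[2.] Unless $\mathrm P=\mathrm{NP}$, neither the design problem nor \eqref{eq:dual} can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem~\ref{thm:precision}).
\item[3.] For infinitely many $m$, the optimality region of full support cannot be described by polynomials whose degrees sum to less than $2^{\Omega(m^{1/30})}$, even on a suitable plane (Theorem~\ref{thm:degree}).
\end{enumerate}
For $\rho$ close to one, the hard parameters are arbitrarily close to indifference, $\pi=\one$, where the uniform design is optimal.

The classical hardness results in design theory concern exact designs, whose difficulty comes from integrality \citep{Welch,CH}. Our problem is convex. The closest recent work that we know is by \citet{LO}, who study approximate designs for multinomial logit models with arbitrary feature vectors. They identify the search for a most violated constraint as the computational bottleneck, and treat it by integer programming and by a relaxation. Hardness of that search does not imply hardness of the design problem. At $\pi=\one$, checking the constraints of \eqref{eq:dual} for an arbitrary $\Gamma$ is a heaviest $k$-subgraph problem, although the optimum is known.

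Our proof leads to the question whether a given matrix consists of the first and second order inclusion probabilities of a random set. For arbitrary matrices this is NP-complete by \citet{Pit}; see \citet{CFGLL} for recent related results. Here, however, the matrix cannot be chosen freely. It is a fixed rational function of $\pi$, and is diagonal plus rank at most three. The main step is to encode satisfiability within this family. We use one weak alternative that belongs to almost all choice sets. Its utility can be tuned so that the matrix is nearly singular, and the choice sets must then nearly solve a knapsack equation. We store constraints in the digits of this equation, as in \citet{Karp}. We randomize satisfying assignments by additive secret sharing, as in \citet{ISW}. A final correction of approximate moments to exact ones is in the spirit of \citet{AGM}.

Section~\ref{sec:results} states the results and Section~\ref{sec:reduction} describes the construction. The proofs are in the appendix.

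\section{Preliminaries}

\subsection{Model and design}
We label the alternatives $0,\dots,m-1$ and assume $2\le k\le m-2$. For a choice set $C$, write $\pi(C)=\sum_{u\in C}\pi_u$. A design is a probability vector $\xi=(w_C)_{|C|=k}$. Its information matrix $M(\xi)$ is the symmetric matrix with zero row sums and
\begin{equation}\label{eq:M}
M_{uv}(\xi)=-\pi_u\pi_v\sum_{C\ni u,v}\frac{w_C}{\pi(C)^2},\qquad u\ne v .
\end{equation}

\subsection{Optimal designs}
Let $\phi(\xi)$ be the logarithmic determinant of $M(\xi)$ with the last row and column deleted. This determinant is $1/m$ times the determinant of $M(\xi)$ on $\one^\perp$. A design is $D$-optimal if it attains $\phi^*=\max_\xi\phi(\xi)$. The $D$-efficiency of $\xi$ is $\exp((\phi(\xi)-\phi^*)/(m-1))$.

Put $H=I-\one\one^T/m$. If $M(\xi)$ has rank $m-1$, let $\Gamma_{uv}(\xi)=(e_u-e_v)^TM(\xi)^+(e_u-e_v)$, where $+$ denotes the pseudoinverse. Then $M(\xi)^+=-\frac12H\Gamma(\xi)H$. We use the equivalence theorem of \citet{KW} in the form of \citet[Proposition~7 and Theorem~8]{RKS}: if $\xi$ is $D$-optimal, then $\Gamma(\xi)$ is the unique solution $\Gamma^*$ of \eqref{eq:dual}, and the constraint of every $C$ with $w_C>0$ holds with equality.

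\subsection{Designs with full support}
\begin{defn}
The \emph{optimality region of full support} $\FF_{m,k}$ is the set of $\pi\in\RR^m_{>0}$ at which some $D$-optimal design has $w_C>0$ for all $C$.
\end{defn}

All constraints of \eqref{eq:dual} are equalities for the matrix with zero diagonal and
\begin{equation}\label{eq:Gbar}
\ol\Gamma_{uv}=(m-1)\Big(2+\frac1{k-1}\Big(\frac{\pi_u}{\pi_v}+\frac{\pi_v}{\pi_u}\Big)\Big),\qquad u\neq v,
\end{equation}
because every element of $C$ lies in $k-1$ pairs. For $k=2$ this is the matrix of \citet[Section~4]{RKS}. We call $\pi$ \emph{regular} if $\ol\Sigma=-\frac12H\ol\Gamma H$ is positive definite on $\one^\perp$ and $\ol M=\ol\Sigma^+$ has negative off-diagonal entries. For regular $\pi$, let $\ol\phi$ be the value of the criterion at $\ol M$, and define $\ol Z$ by
\begin{equation}\label{eq:Zbar}
\ol Z_{uv}\propto-\frac{\ol M_{uv}}{\pi_u\pi_v}\ \ (u\ne v),\qquad
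\sum_{u\neq v}\ol Z_{uv}=k(k-1),\qquad
\ol Z_{uu}=\frac1{k-1}\sum_{v\ne u}\ol Z_{uv}.
\end{equation}

Given a design $\xi$, draw $C$ with probability proportional to $w_C/\pi(C)^2$. This is a support-preserving bijection between designs and distributions of a random choice set. Let $z\in\{0,1\}^m$ be the indicator vector of $C$ and put $Z(\xi)=\EE[zz^T]$. By \eqref{eq:M}, the matrix $Z(\xi)$ arises from $M(\xi)$ by the rule \eqref{eq:Zbar}.

\begin{lemma}\label{lem:criterion}
If $\pi$ is regular, then $\phi(\xi)\le\ol\phi$ for every design $\xi$, and the conditions $\phi(\xi)=\ol\phi$, $M(\xi)=\ol M$ and $Z(\xi)=\ol Z$ are equivalent. A parameter lies in $\FF_{m,k}$ if and only if it is regular and $Z(\xi)=\ol Z$ for some design $\xi$ with full support.
\end{lemma}

\section{Lower bounds for discrete choice designs}\label{sec:results}

Fix rational numbers $\rho\in(0,1)$ and $\delta>0$. We consider those $m$ for which $k=\rho m$ is an integer with $2\le k\le m-2$, and set
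\[
\mathcal N_m=\{\pi\in\RR^m_{>0}:\ \|\pi-(\rho,1,\dots,1)\|_\infty\le\delta\}.
\]
An \emph{instance} is a rational vector $\pi\in\mathcal N_m$, written in binary.

\begin{theorem}\label{thm:np}
It is NP-complete to decide whether an instance lies in $\FF_{m,\rho m}$.
\end{theorem}

The reduction leaves a gap in the optimal value, so it also applies to numerical methods. The exponential time hypothesis asserts that 3-SAT cannot be solved in subexponential time. By \citet{IPZ}, it excludes algorithms with running time $2^{o(c)}$ on formulas with $c$ clauses.

\begin{theorem}\label{thm:precision}
Consider an algorithm which, given an instance and a rational $\varepsilon>0$, performs one of the following tasks for $k=\rho m$:
\begin{enumerate}
\item[(a)] list the support and the rational weights of a design with $D$-efficiency at least $1-\varepsilon$;
\item[(b)] compute $\phi^*$ up to an error $\varepsilon$;
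\item[(c)] compute every entry of $\Gamma^*$ up to an error $\varepsilon$.
\end{enumerate}
Unless $\mathrm P=\mathrm{NP}$, its running time is not polynomial in the input length and $\log(1/\varepsilon)$. Under the exponential time hypothesis, its running time is not bounded by a polynomial in the input length times $\varepsilon^{-o(1/\log\log(1/\varepsilon))}$.
\end{theorem}

Task (c) is the first step of Algorithm~1 in \citet{RKS}, so the difficulty is present before any design is recovered from $\Gamma^*$.

Our last bound needs no complexity assumption. For $k=2$, Lemma~\ref{lem:criterion} identifies $\FF_{m,2}$ with the set of regular parameters. This set is described by polynomially many inequalities of polynomial degree. For large choice sets there is no such description, even if only two parameters vary.

\begin{theorem}\label{thm:degree}
There is a constant $c>0$, depending only on $\rho$, such that for infinitely many $m$ some affine plane $\mathcal P\subset\RR^m$ has the following property. If the signs of nonzero real polynomials $P_1,\dots,P_l$ on $\mathcal P$ determine which points of $\mathcal P\cap\mathcal N_m$ lie in $\FF_{m,\rho m}$, then
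\[
\deg P_1+\dots+\deg P_l\ \ge\ 2^{\,c\,m^{1/30}}.
\]
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:criterion}, membership in $\FF_{m,k}$ is decided by a linear program with $O(\binom mk)$ variables. This takes polynomial time if $k$ or $m-k$ is bounded. If $\pi$ has only $d$ distinct entries, averaging over permutations reduces the number of variables to $O((m+1)^d)$. So Theorem~\ref{thm:np} needs both growing choice sets and many distinct utilities. Theorem~\ref{thm:precision} leaves open whether a running time polynomial in $1/\varepsilon$ is possible. We have not optimized the exponent $1/30$.
\end{remark}

\section{Construction of hard parameters}\label{sec:reduction}

\subsection{Systems of congruences}
The matrix $\ol Z$ will prescribe almost pairwise independent inclusions. We therefore start from a problem whose solutions, if there are any, can be made pairwise independent.

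\begin{defn}
A \emph{system} is a list of affine forms $L_1,\dots,L_r$ in variables $\sigma_1,\dots,\sigma_n$, where $0\le n\le r$. The coefficients of each form, including its constant term, lie in $\frac18\ZZ$, and their absolute values sum to at most $100$. A \emph{solution} is a vector $\sigma\in\RR^n$ with $L_j(\sigma)\in\ZZ$ for all $j$. The system is \emph{balanced} if there is a random solution $\sigma\in\{\pm1\}^n$ with $\EE\sigma=0$ and $\EE[\sigma\sigma^T]=I$. It is \emph{obstructed} if every solution satisfies $\|\sigma\|_2^2\ge n+8$.
\end{defn}

\begin{lemma}\label{lem:sat}
From a 3-CNF formula with $c$ clauses one can compute in polynomial time a system with $r=O(c)$ forms which is balanced if the formula is satisfiable, and obstructed otherwise.
\end{lemma}

From now on, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\rho$, and a quantity of the form $\Theta(\cdot)$ is positive. Estimates for vectors and matrices are entrywise unless a norm is named. We assume that $r$ is sufficiently large in terms of $\rho$ and $\delta$, which can be arranged by appending zero forms.

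\subsection{The alternatives}
Write $\rho=p/q$ with positive integers $p,q$, and put
\[
\nu=\rho(1-\rho),\qquad s=p(q-p),\qquad b=sq^2,\qquad \alpha=\frac{1+\rho}{2\rho^2}.
\]
Then $\nu b=s^2$, and $\rho b$ is an integer between $2s$ and $b-2s$. Given a system, set
\[
h=(2qr)^{10},\qquad m=h^3,\qquad k=\rho m,\qquad N=h^{3/2},\qquad J=4r .
\]
Note that $r^2h^{-1/4}\to0$ as $r\to\infty$. Define affine forms $\ell_0,\dots,\ell_J$ by
\[
\ell_0=-\rho h/2,\qquad \ell_{2r+j}=L_j\ \ (1\le j\le r),\qquad \ell_j=0\ \text{ otherwise},
\]
and let $\ell_{ji}$ be the coefficient of $\sigma_i$ in $\ell_j$.

We partition the alternatives into \emph{blocks}. One block is $\{0\}$. The remaining blocks partition $U=\{1,\dots,m-1\}$, and each $u\in U$ receives a level $\theta_u$ as follows.
\[
\begin{array}{lll}
\hline
\text{block}&\text{size}&\text{level}\\ \hline
D_0&m/2&1\\
D_j\ \ (1\le j\le J)&N&h^{-j}\\
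V_i\ \ (1\le i\le n)&b&-s^{-1}\sum_j\ell_{ji}h^{-j}\\
B&m/2-1-JN-nb&0\\ \hline
\end{array}
\]
We call $D_1,\dots,D_J,V_1,\dots,V_n$ the \emph{small} blocks. The utilities depend on two parameters $\tau$ and $t$:
\begin{equation}\label{eq:pi}
\pi_0=\frac{\rho}{1-\tau/h},\qquad \pi_u=1+\beta_u,\quad \beta_u=\frac{t}{h^2}(2\theta_u-1)\quad(u\in U).
\end{equation}
These range over the rectangle
\[
\mathcal R=[\tfrac12\tau_*,2\tau_*]\times[\tfrac34t_*,\tfrac54t_*],\qquad
t_*=\frac{\rho}{\rho+\alpha\nu},\quad \tau_*=\alpha^2\nu t_*^2 .
\]
Thus $\pi=(\rho,1,\dots,1)+O(1/h)$ lies in $\mathcal N_m$. For $z\in\RR^m$ with $\one^Tz=k$, we record the block sums by
\[
\omega=1-z_0,\qquad \sigma_i=\frac1s\sum_{u\in V_i}(z_u-\rho),\qquad
X_j=\sum_{u\in D_j}(z_u-\rho),\qquad Y_j=X_j-\ell_j(\sigma).
\]
If $z$ is the indicator of a choice set, then $\sigma_i=O(1)$, $X_j\in\ZZ$ and $Y_j\in\frac1{8s}\ZZ$. If moreover $Y_j=0$ for all $j\le 3r$, then $\sigma$ is a solution of the system.

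\subsection{A nearly singular direction}
Let $\mu$ be the diagonal of $\ol Z$ and let $\Lambda=\ol Z-\mu\mu^T$. The next proposition finds a linear form $a^Tz$ in which the $Y_j$ act as digits in base $h$.

\begin{prop}\label{prop:expansion}
For $(\tau,t)\in\mathcal R$, the parameter \eqref{eq:pi} is regular and the following hold.
\begin{enumerate}
\item[(i)] The eigenvalues of $\ol\Sigma$ on $\one^\perp$ are $\Theta(m)$, and the off-diagonal entries of $-\ol M$ are $\Theta(m^{-2})$. For distinct $u,v\in U$,
\[
\mu_0=1-\tau/h+O(h^{-3}),\quad \mu_u=\rho+O(h^{-2}),\quad \Lambda_{0u}=O(h^{-2}),\quad \Lambda_{uv}=O(h^{-3}).
\]
\item[(ii)] There are unique $a\in\RR^m$ and $S\in\RR$ with $a_0=1$ and $\ol Za=Se_0$. The vector $a$ is constant on blocks, and $\|a\|_1=O(h)$. On the hyperplane $\one^Tz=k$,
\begin{equation}\label{eq:knap}
a^Tz=T+\Delta\Big(\sum_{j=0}^Jc_jY_j-c_*\omega+\sum_{i=1}^n\tilde c_i\sigma_i\Big),
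\end{equation}
where $\Delta=\Theta(h^{-2})$, $c_j=h^{-j}(1+O(h^{-2}))$, $c_*=O(h^2)$ and $\tilde c_i=O(h^{-J-4})$.
\item[(iii)] The numbers $S$ and $T$ are rational functions of $(\tau,t)$ without poles on $\mathcal R$, and
\[
hS=\tau-\alpha^2\nu t^2+O(1/h),\qquad hT=\tau+\alpha\rho\,t(t-1)+O(1/h).
\]
The first partial derivatives of the two error terms are also $O(1/h)$.
\end{enumerate}
\end{prop}

A design with $Z(\xi)=\ol Z$ satisfies $\EE(a^Tz)^2=S$. We make $S$ and $T$ so small that the leading digits in \eqref{eq:knap} must usually vanish. We keep $S$ positive, which leaves room for rounding errors. Call $(\tau,t)\in\mathcal R$ \emph{calibrated} if
\[
\tfrac12\le h^{2J+2}S\le2\qquad\text{and}\qquad|T|\le h^{-J-2}.
\]

\begin{lemma}\label{lem:calibration}
The subset of $\mathcal R$ on which $S=h^{-2J-2}$ is the graph of an analytic function $\tau(t)$ on $[\frac34t_*,\frac54t_*]$. Along this arc, $T$ is strictly increasing in $t$ and has a zero. A calibrated rational point can be computed in time polynomial in $r$.
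\end{lemma}

\subsection{Optimal designs at calibrated parameters}
The three theorems follow from one dichotomy.

\begin{prop}\label{prop:main}
Let $\pi$ be given by \eqref{eq:pi} at a calibrated point.
\begin{enumerate}
\item[(i)] If the system is balanced, then $\pi\in\FF_{m,k}$, $\phi^*=\ol\phi$ and $\Gamma^*=\ol\Gamma$.
\item[(ii)] If the system is obstructed, then $\pi\notin\FF_{m,k}$ and $\phi^*<\ol\phi-h^{-7J}$.
\end{enumerate}
\end{prop}

In case (i), most of the weight goes to choice sets that encode solutions. These alone cannot reproduce $\ol Z$, since every $Y_j$ vanishes on them. The missing variance comes from sets of total probability $O(1/h)$ that nearly solve the knapsack equation with carries between the digits. Sets with carries exist in case (ii) as well, but their block sums deviate so far from the means that they cannot take much of the weight.

\appendix

\section{Proof of Lemma~\ref{lem:criterion}}
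\begin{proof}
Let $\pi$ be regular. Since $\ol\Gamma$ makes all constraints equalities, every design satisfies
\begin{equation}\label{eq:trace}
\operatorname{tr}(\ol\Sigma M(\xi))=-\sum_{u<v}\ol\Gamma_{uv}M_{uv}(\xi)=m-1 .
\end{equation}
Let $\lambda_1,\dots,\lambda_{m-1}\ge0$ be the eigenvalues of $\ol\Sigma^{1/2}M(\xi)\ol\Sigma^{1/2}$ on $\one^\perp$. By \eqref{eq:trace},
\begin{equation}\label{eq:gap}
\ol\phi-\phi(\xi)=\sum_i(\lambda_i-1-\log\lambda_i).
\end{equation}
This is nonnegative, and it vanishes exactly when $M(\xi)=\ol M$. The equation $Z(\xi)=\ol Z$ says that $M(\xi)$ is a positive multiple of $\ol M$, and \eqref{eq:trace} forces the factor to be one. This proves the first statement and the sufficiency in the second.

Conversely, let $\xi$ be $D$-optimal with full support. By the equivalence theorem, the numbers $\pi_u\pi_v(\Gamma_{uv}(\xi)-\ol\Gamma_{uv})$ sum to zero over the pairs in every choice set. For $2\le k\le m-2$, the inclusion matrix of $2$-subsets against $k$-subsets has rank $\binom m2$ \citep{Got}. Hence $\Gamma(\xi)=\ol\Gamma$ and $M(\xi)^+=\ol\Sigma$. By \eqref{eq:M} and full support, $\pi$ is regular, and $Z(\xi)=\ol Z$.
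\end{proof}

\section{Proof of Lemma~\ref{lem:sat}}
\begin{proof}
Represent each literal by an affine function over $\mathbb F_2$ that vanishes exactly when the literal is true. For a clause with functions $l_1,l_2,l_3$, introduce a new variable $w$ and the equations $w+l_1l_2=0$ and $wl_3=0$. The resulting equations are solvable if and only if the formula is satisfiable.

Replace every variable by the sum of five new variables, its \emph{shares}. Denote all shares by $x_1,x_2,\dots$. On binary vectors, each equation now reads $g(x)\equiv0\pmod2$, where $g$ is a multilinear polynomial of degree at most two, with coefficients in $\{0,1\}$, in at most $15$ shares. For each product $x_ix_j$ that occurs, introduce one further variable $x_{ij}$. Take the following forms:
\begin{enumerate}
\item[(1)] every variable $x_i$ and $x_{ij}$;
\item[(2)] $(x_i+x_j-x_{ij})/2$ for every $x_{ij}$;
\item[(3)] $g/2$ for every equation, with each $x_ix_j$ replaced by $(x_i+x_j-x_{ij})/2$.
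\end{enumerate}
Finally substitute $x=(1+\sigma)/2$ for every variable. There are $r=O(c)$ forms in $n\le r$ variables. The coefficients lie in $\frac18\ZZ$, and in each form their absolute values sum to at most $\frac12(16+\frac32\binom{15}2)<100$.

For binary $x$, the form (2) is an integer exactly when $x_{ij}\equiv x_i+x_j\pmod 2$, and then it equals $x_ix_j$. Thus the solutions in $\{\pm1\}^n$ correspond to the solutions of the equations in the shares. By (1), every real solution has odd integer entries. If the formula is unsatisfiable, one entry must therefore have absolute value at least $3$, and the system is obstructed.

If the formula is satisfiable, fix a solution of the original equations. Independently for each of its variables, choose five shares uniformly subject to having the right sum. Any four shares are then independent and uniform. Put $x_{ij}=x_i+x_j \bmod 2$. Modulo two, each variable, and each sum of two distinct variables, is a sum of between one and four distinct shares, so it is uniform. Hence the system is balanced.
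\end{proof}

\section{Proof of Proposition~\ref{prop:expansion}}
\begin{proof}
Fix a bounded open neighborhood $\Omega\subset\mathbb C^2$ of $\mathcal R$ on which $|t|$ is bounded away from zero. All quantities below are rational in $(\tau,t)$. The $O$-estimates hold uniformly on $\Omega$, and they show that no denominator vanishes there. Statements about signs and eigenvalues refer to $\mathcal R$.

\emph{Step 1: the matrix $\ol Z$.}
The level of $V_i$ is $O(h^{-2r-1})$, and $|\theta_u|$ sums to $O(N/h)$ over the small blocks. Since $|D_0|=m/2$, we get
\begin{equation}\label{eq:beta}
\beta_u=O(h^{-2}),\qquad \sum_{u\in U}\beta_u=O(h^{-3/2}),\qquad \sum_{u\in U}\beta_u^2=\frac{t^2}h+O(h^{-3}).
\end{equation}
Put $y_u=1/\pi_u$. The averages $\bar\pi$ and $\bar y$ over all alternatives are both $1+O(h^{-3})$. Let $f(x)=(x-\bar\pi,\ 1/x-\bar y)^T$, and let $F$ be the $m\times2$ matrix with rows $f(\pi_u)^T$. Then
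\[
f(\pi_0)=(\rho-1,\ 1/\rho-1)^T+O(1/h),\qquad f(\pi_u)=(\beta_u,-\beta_u)^T+O(h^{-3})\quad(u\in U),
\]
so $F^TF=O(1)$. Write $K=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Formula \eqref{eq:Gbar} says that
\[
\frac{\ol\Gamma}{m-1}=2\,\one\one^T+\frac{\pi y^T+y\pi^T-2kI}{k-1}.
\]
Centering and the Woodbury identity give
\[
\ol\Sigma=\frac{(m-1)k}{k-1}\Big(H-\frac{FKF^T}{2k}\Big),\qquad
\ol M=\frac{k-1}{(m-1)k}\Big(H+\frac{FAF^T}{m}\Big),
\]
where $A=(2\rho K-F^TF/m)^{-1}=K/(2\rho)+O(h^{-3})$. The spectral norm of $FKF^T$ is $O(1)$, and the off-diagonal entries of $FAF^T$ are $O(h^{-2})$. This proves regularity and the first sentence of (i).

For $u\ne v$ we now have $\ol Z_{uv}=g(\pi_u,\pi_v)$, where
\[
g(x,x')=\kappa\,\frac{1-f(x)^TAf(x')}{xx'}
\]
and $\kappa$ is the normalizing constant. The vector $F^Ty$ is a column of $F^TF$. Hence, for $x$ bounded and bounded away from zero,
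\[
\sum_vg(x,\pi_v)=\frac\kappa x\big(m\bar y-f(x)^TAF^Ty\big)=\frac\kappa x\,(m+O(1)).
\]
With \eqref{eq:Zbar} this yields
\begin{equation}\label{eq:mu}
\kappa=\rho^2+O(h^{-3}),\qquad \mu_u=\rho y_u+O(h^{-3})\quad\text{for all }u .
\end{equation}
Define $R_{uv}=\kappa y_uy_vf(\pi_u)^TAf(\pi_v)$ for all $u,v$, and
\[
d(x)=\frac1{k-1}\Big(\sum_vg(x,\pi_v)-k\,g(x,x)\Big).
\]
Then $d(x)=\nu+O(|x-1|+h^{-3})$ for $|x-1|\le\frac12$, and
\begin{equation}\label{eq:lowrank}
\ol Z=\operatorname{diag}(d(\pi_u))+\kappa yy^T-R .
\end{equation}
Using $\alpha\nu=(1-\rho^2)/(2\rho)$, we find for $u,v\in U$
\begin{equation}\label{eq:R}
R_{uv}=O(h^{-4}),\qquad R_{0u}=\alpha\nu\beta_u+O(h^{-3}).
\end{equation}
By \eqref{eq:mu}, $\Lambda_{uv}=-R_{uv}+O(h^{-3})$ whenever $u\neq v$. This completes (i).

\emph{Step 2: the vector $a$.}
Let $G$ be the restriction of $\operatorname{diag}(d(\pi_u))-R$ to $U$. In the maximum row sum norm, $G-\nu I$ is $O(1/h)$, and so is $G^{-1}-\nu^{-1}I$. With $a_0=1$ and $\gamma=\kappa y^Ta$, the equations $(\ol Za)_u=0$ for $u\in U$ read
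\[
a_U=G^{-1}R_{U0}-\gamma\,G^{-1}y_U .
\]
By \eqref{eq:R}, $G^{-1}R_{U0}=\alpha\beta+O(h^{-3})$. Substitution into the definition of $\gamma$ gives
\[
\gamma\,\big(1/\kappa+y_U^TG^{-1}y_U\big)=y_0+y_U^TG^{-1}R_{U0}.
\]
The bracket is $(m/\nu)(1+O(1/h))$, and the right side is $O(1)$ by \eqref{eq:beta}. So the solution exists and is unique, and
\begin{equation}\label{eq:a}
\gamma=O(h^{-3}),\qquad a_u=\alpha\beta_u+O(h^{-3})\quad(u\in U).
\end{equation}
In particular $\|a\|_1=O(h)$.

\emph{Step 3: the digits.}
The error in \eqref{eq:a} is much larger than the low digits, so we also need that $a_u$ depends smoothly on $\pi_u$. By \eqref{eq:lowrank}, $a_u=\psi(\pi_u)$ for $u\in U$, where
\[
\psi(x)=\frac{\kappa f(x)^TA\sum_vy_va_vf(\pi_v)-\gamma}{x\,d(x)} .
\]
In particular $a$ is constant on blocks. The sum over $v$ is $O(1+mh^{-4})=O(1)$. Thus $\psi$ is holomorphic and $O(1)$ on a disc of fixed radius around $1$, and $\psi''=O(1)$ on a smaller such disc.

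Let $a_B$ and $a_{D_0}$ be the values of $a$ on $B$ and $D_0$, and put
\[
\Delta=a_{D_0}-a_B=2\alpha th^{-2}+O(h^{-3}),\qquad
c(\theta)=\frac{\psi(1+th^{-2}(2\theta-1))-a_B}{\Delta}.
\]
We have $c(0)=0$, $c(1)=1$ and $c''=O(h^{-2})$ on $[-1,1]$. Therefore
\begin{equation}\label{eq:c}
c(\theta)=c'(0)\,\theta+O(h^{-2}\theta^2),\qquad c'(0)=1+O(h^{-2}).
\end{equation}
On the hyperplane $\one^Tz=k$,
\begin{equation}\label{eq:az}
a^Tz=ka_B+(1-a_B)z_0+\Delta\sum_{u\in U}c(\theta_u)z_u .
\end{equation}
Substituting $X_j=Y_j+\ell_j(\sigma)$ gives \eqref{eq:knap} for some constant $T$, with
\[
c_j=c(h^{-j}),\qquad c_*=\frac{1-a_B}\Delta,\qquad
\tilde c_i=s\,c\Big(-\frac1s\sum_j\ell_{ji}h^{-j}\Big)+\sum_j\ell_{ji}\,c(h^{-j}).
\]
In $\tilde c_i$ the linear terms of \eqref{eq:c} cancel, and only indices $j>2r$ occur. Hence $\tilde c_i=O(h^{-2}h^{-4r-2})=O(h^{-J-4})$. This proves (ii).

\emph{Step 4: the numbers $S$ and $T$.}
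By \eqref{eq:Zbar}, $\one^T\mu=k$ and $\ol Z\one=k\mu$. Multiplying $\ol Za=Se_0$ by $\one^T$ gives
\begin{equation}\label{eq:mua}
\mu^Ta=S/k .
\end{equation}
Therefore, by \eqref{eq:beta}, \eqref{eq:R} and \eqref{eq:a},
\[
S\Big(1-\frac{\mu_0}k\Big)=(\Lambda a)_0=\mu_0(1-\mu_0)+\sum_{u\in U}\Lambda_{0u}a_u
=\frac{\tau-\alpha^2\nu t^2}{h}+O(h^{-2}).
\]
Next, $T=a^Tz^\circ$, where $z^\circ$ is the vector that is constant on blocks, has sum $k$, and has $\omega=0$, $\sigma=0$ and $Y=0$. By \eqref{eq:az} and \eqref{eq:mua},
\[
T-\frac Sk=(1-a_B)(1-\mu_0)+\Delta\sum_{u\in U}c(\theta_u)(z^\circ_u-\mu_u).
\]
By \eqref{eq:mu} and the choice of $\ell_0$, the block $D_0$ contributes $\rho(t-1)h/2+O(1)$ to the last sum. The block $B$ contributes nothing. Over each small block, $z_u^\circ-\mu_u$ sums to $O(1+Nh^{-2})=O(1)$, so by \eqref{eq:c} the small blocks together contribute $O(1)$. Hence $T=(\tau+\alpha\rho t(t-1))/h+O(h^{-2})$.

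The error terms in (iii) are holomorphic and $O(1/h)$ on $\Omega$. Cauchy's estimate bounds their derivatives on $\mathcal R$.
\end{proof}

\section{Proof of Lemma~\ref{lem:calibration}}
\begin{proof}
We use Proposition~\ref{prop:expansion}(iii). We have $\partial_\tau(hS)=1+O(1/h)$, and $\alpha^2\nu t^2$ stays in $[\frac9{16}\tau_*,\frac{25}{16}\tau_*]$, which lies in the interior of the range of $\tau$. So for each $t$ the equation $S=h^{-2J-2}$ has exactly one solution $\tau(t)=\alpha^2\nu t^2+O(1/h)$. It is analytic by the implicit function theorem. Along the arc,
\[
hT=\alpha\rho\,t\,(t/t_*-1)+O(1/h),\qquad \frac{d}{dt}(hT)=\alpha\rho\,(2t/t_*-1)+O(1/h).
\]
Thus $T$ is strictly increasing and changes sign.

At rational points, $S$ and $T=a^Tz^\circ$ can be evaluated exactly in polynomial time by linear algebra. Both have gradient $O(1/h)$ on $\mathcal R$. For rational $t$, bisection finds a rational $\tau$ within $h^{-3J}$ of $\tau(t)$. At this point $S$ satisfies the calibration condition, and $T$ is within $h^{-3J}$ of its value on the arc. So either the point is calibrated, or we learn the sign of $T$ on the arc. An outer bisection in $t$ therefore reaches a calibrated point. Each bisection takes $O(J\log h)$ steps, on numbers with $O(J\log h)$ bits.
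\end{proof}

\section{Proof of Proposition~\ref{prop:main}}

\subsection{Normalized coordinates}
Define a linear functional $\ol\EE$ on polynomials in $z$ of degree at most two by $\ol\EE[1]=1$, $\ol\EE[z]=\mu$ and $\ol\EE[zz^T]=\ol Z$. It vanishes on multiples of $\one^Tz-k$, so it is well defined on quadratic functions on the hyperplane $\one^Tz=k$. Put
\[
\chi_0=\frac{a^Tz}{\sqrt S},\qquad \chi_j=\frac{X_j}{\sqrt{\nu N}}\quad(1\le j\le J).
\]
By \eqref{eq:knap}, $(\omega,\sigma,\chi)$ is an affine coordinate system for the vectors of block sums with total $k$. Calibration gives $\Delta/\sqrt S=\Theta(h^{J-1})$, and whenever $\sigma=O(1)$,
\begin{equation}\label{eq:digits}
\frac{a^Tz}{\Delta}=\sum_{j=0}^Jc_jY_j-c_*\omega+O(h^{-J}).
\end{equation}
We claim that the vector $x=(\sigma,\chi)$ satisfies
\begin{equation}\label{eq:moments}
\ol\EE[\omega]=\Theta(1/h),\quad \ol\EE[x]=O(h^{-5/4}),\quad \ol\EE[\omega x]=O(h^{-5/4}),\quad \ol\EE[xx^T]=I+O(h^{-5/4}).
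\end{equation}
Indeed, for distinct $u,v\in U$, Proposition~\ref{prop:expansion}(i) gives
\begin{align*}
\ol\EE[z_u-\rho]&=O(h^{-2}),& \ol\EE[(z_u-\rho)^2]&=\nu+O(h^{-2}),\\
\ol\EE[\omega(z_u-\rho)]&=O(h^{-2}),& \ol\EE[(z_u-\rho)(z_v-\rho)]&=O(h^{-3}).
\end{align*}
Sum these over small blocks and normalize, using $s^2=\nu b$. The errors are $O(\sqrt N h^{-2}+Nh^{-3})=O(h^{-5/4})$. The entries that involve $\chi_0$ follow from $\ol\EE[\chi_0^2]=1$, $\ol\EE[\chi_0z]=\sqrt S\,e_0$ and $\ol\EE[\chi_0]=\sqrt S/k$.

\subsection{Balanced systems}
\begin{proof}[Proof of (i)]
Call a vector of block sums \emph{feasible} if it comes from a choice set. Any values
\begin{equation}\label{eq:feasible}
\omega\in\{0,1\},\quad \sigma\in\{0,\pm1,\pm2\}^n,\quad X\in\ZZ^{J+1},\quad X_0=O(h^2),\quad X_j=O(h^{5/4})\ \ (j\ge1)
\end{equation}
are feasible for large $r$. For $V_i$ this follows from $2s\le\rho b\le b-2s$. For $D_j$ it follows from $X_j=o(|D_j|)$. The remaining count in $B$ is an integer equal to $\rho|B|+O(h^2)$, where $|B|=\Theta(h^3)$.

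It suffices to find a distribution with full support on the feasible vectors whose moments of degree at most two agree with $\ol\EE$. Given such a distribution, choose $C$ uniformly among the sets with the drawn block sums. Then $\EE[zz^T]$ and $\ol Z$ are both invariant under permutations within blocks. Their diagonal entries are determined by the first moments of the block sums, and their other entries are then determined by the second moments. So $\EE[zz^T]=\ol Z$, and Lemma~\ref{lem:criterion} gives all claims.

\emph{Step 1: the main part.}
Let $\EE_1$ be the expectation for $\omega=0$ and $Y=0$, with $\sigma$ the random solution of the balanced system. These vectors are feasible, since $X_j=\ell_j(\sigma)$ is an integer. They have $\chi_j=O(h^{-3/4})$ for $j\ge1$, and $\chi_0=O(1/h)$ by \eqref{eq:digits}. Let $\EE_2$ be the expectation for a uniformly random choice set. Put $\lambda=2\,\ol\EE[\omega]=\Theta(1/h)$. For small $\lambda'\ge0$, define a linear functional $\EE'$ by
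\begin{equation}\label{eq:mixture}
\ol\EE=(1-\lambda-\lambda')\,\EE_1+\lambda'\,\EE_2+\lambda\,\EE' .
\end{equation}
We pass to the coordinates $x'=(\sigma_0,\sigma,\zeta)$, where $\sigma_0=2\omega-1$ and $\zeta=\sqrt\lambda\,\chi$. We have $\EE'[1]=\EE'[\sigma_0^2]=1$ exactly, because this holds for the other three functionals. For $\lambda'=0$, \eqref{eq:moments} and the properties of $\EE_1$ give $\EE'[\sigma_0]=0$ and
\begin{gather*}
\EE'[\sigma],\ \ \EE'[\omega\sigma],\ \ \EE'[\sigma\sigma^T]-I\ =\ O(\lambda^{-1}h^{-5/4}),\\
\EE'[\zeta],\ \ \EE'[\omega\zeta],\ \ \EE'[\sigma\zeta^T]\ =\ O(\lambda^{-1/2}h^{-3/4}),\qquad
\EE'[\zeta\zeta^T]-I=O(h^{-5/4}).
\end{gather*}
By continuity we can fix $\lambda'\in(0,\frac12)$ so small that
\begin{equation}\label{eq:rest}
\EE'[x']=O(h^{-1/4}),\qquad \EE'[x'x'^T]=I+O(h^{-1/4}).
\end{equation}
It remains to show that $\EE'$ comes from a distribution on feasible vectors. The mixture \eqref{eq:mixture} then has the required moments, and it has full support because $\lambda'>0$.

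\emph{Step 2: rounding with carries.}
Let $W=(\sigma_0,\sigma,\zeta)$ have $\sigma_0=\pm1$ and all other entries in $\{0,\pm2\}$. We construct a feasible vector whose coordinates $\hat W$ satisfy
\begin{equation}\label{eq:round}
\hat W=W+O(h^{-1/4}).
\end{equation}
Keep $\sigma_0$ and $\sigma$. Start with $X_0=0$ and $X_j=\lfloor\zeta_j\sqrt{\nu N/\lambda}\rfloor=O(h^{5/4})$ for $j\ge1$. By \eqref{eq:digits}, the deficit
\[
e=\frac{\zeta_0\sqrt{S/\lambda}-a^Tz}{\Delta}
\]
is $O(h^2)$. Increasing $X_j$ by one decreases $e$ by exactly $c_j$. For $j=0,1,\dots,J$ in turn, add $\lfloor e/c_j\rfloor$ to $X_j$ and update $e$. After step $j$ we have $0\le e<c_j$. So $X_0$ changes by $O(h^2)$, and every later $X_j$ changes by at most $c_{j-1}/c_j\le2h$. The result satisfies \eqref{eq:feasible}. For $j\ge1$ the error in $\zeta_j$ is $O(h\sqrt{\lambda/N})=O(h^{-1/4})$. The error in $\zeta_0$ is at most $c_J\Delta\sqrt{\lambda/S}=O(h^{-3/2})$. This proves \eqref{eq:round}.

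\emph{Step 3: exact moments.}
Now let $W$ be random with independent entries. Its first entry is uniform on $\{\pm1\}$, and the others take the values $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. Let $\Phi(x')$ be the vector of the following $O(r^2)$ polynomials: all coordinates $x'_i$, all products $x'_ix'_j$ with $i<j$, and $((x'_i)^2-1)/\sqrt3$ for every coordinate except $\sigma_0$. Then
\[
\EE[\Phi(W)]=0,\qquad \EE[\Phi(W)\Phi(W)^T]=I,\qquad \|\Phi(W)\|_\infty\le4 .
\]
Consider the linear system
\[
\EE\big[\Phi(\hat W)\Phi(W)^T\big]\,\eta=\EE'[\Phi]-\EE[\Phi(\hat W)]
\]
in the unknown vector $\eta$. By \eqref{eq:rest} and \eqref{eq:round}, its matrix is $I+O(h^{-1/4})$ and its right side is $O(h^{-1/4})$. Since $r^2h^{-1/4}\to0$, it has a solution with $\|\eta\|_1=O(r^2h^{-1/4})<\frac14$.

Hence $1+\Phi(W)^T\eta$ is a probability density with respect to the law of $W$. Under this density, $\hat W$ is a random feasible vector and $\Phi(\hat W)$ has expectation $\EE'[\Phi]$. The polynomials $1$ and $\sigma_0^2$ and the entries of $\Phi$ span all polynomials of degree at most two in $x'$. So this distribution represents $\EE'$.
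\end{proof}

\subsection{Obstructed systems}
\begin{proof}[Proof of (ii)]
Suppose that a design has $\phi(\xi)\ge\ol\phi-h^{-7J}$. By \eqref{eq:gap}, all $\lambda_i$ are $1+O(h^{-7J/2})$. By Proposition~\ref{prop:expansion}(i), the spectral norm of $M(\xi)-\ol M$ is $O(h^{-7J/2}/m)$. So the off-diagonal entries of $M(\xi)$ and $\ol M$ agree up to factors $1+O(mh^{-7J/2})$. The rule \eqref{eq:Zbar} now gives
\[
Z(\xi)=\ol Z+O(h^{-3J}).
\]
Each of $\omega,\sigma_i,\chi_j$ is an affine function of $z$ whose coefficients have absolute sum $O(h^{J+2})$. Thus their first and second moments under the random choice set of $\xi$ differ from those under $\ol\EE$ by $O(h^{4-J})$. By \eqref{eq:moments},
\begin{equation}\label{eq:budget}
\EE[\omega]=O(1/h),\qquad \EE\|\chi\|_2^2=O(r),\qquad \EE\|\sigma\|_2^2\le n+1 .
\end{equation}
By Markov's inequality, the event that $\omega=0$ and $\|\chi\|_2\le h^{1/8}$ has probability $1-O(rh^{-1/4})$. On this event $Y_j=O(h^{7/8})$ for $j\ge1$, and \eqref{eq:digits} gives
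\[
\sum_{j=0}^Jc_jY_j=O(h^{-J+9/8}).
\]
Suppose that $Y_j\ne0$ for some $j\le3r$, and take the least such $j$. Since $Y_j\in\frac1{8s}\ZZ$, we have $|c_jY_j|\ge h^{-j}/(16s)$. The later terms sum to $O(h^{-j-1/8})$, and the right side is also $O(h^{-j-1/8})$. This is impossible for large $r$.

So on this event $\sigma$ is a solution of the system, and $\|\sigma\|_2^2\ge n+8$. Therefore
\[
\EE\|\sigma\|_2^2\ge n+8-O(r^2h^{-1/4}),
\]
which contradicts \eqref{eq:budget}. Hence $\phi^*<\ol\phi-h^{-7J}$, and $\pi\notin\FF_{m,k}$ by Lemma~\ref{lem:criterion}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:np}, \ref{thm:precision} and~\ref{thm:degree}}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Lemmas~\ref{lem:sat} and~\ref{lem:calibration} turn a 3-CNF formula into an instance in polynomial time. By Proposition~\ref{prop:main}, the instance lies in $\FF_{m,k}$ exactly when the formula is satisfiable.

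For membership in NP, note that regularity can be tested, and $\ol Z$ computed, in polynomial time. Let $z_C$ be the indicator of $C$, and let $Z_{\rm unif}$ be the average of $z_Cz_C^T$ over all choice sets. Its entries are $k/m$ and $k(k-1)/(m(m-1))$. By Lemma~\ref{lem:criterion}, a regular $\pi$ lies in $\FF_{m,k}$ if and only if
\[
\ol Z=\lambda Z_{\rm unif}+\sum_C\lambda_Cz_Cz_C^T
\]
has a solution with $\lambda>0$ and all $\lambda_C\ge0$. Taking traces shows that the coefficients sum to one. The linear program that maximizes $\lambda$ has at most $m^2$ equations, so if it is feasible, it has an optimal solution that uses at most $m^2$ choice sets. The list of these sets is a certificate. It is checked by solving the restricted linear program.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
Run the algorithm on the same instance with $\varepsilon=h^{-8J}$, so that $m\varepsilon=o(h^{-7J})$. We show that its output distinguishes the two cases of Proposition~\ref{prop:main}.

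In task (a), the design satisfies $\phi^*-2m\varepsilon\le\phi(\xi)\le\phi^*$. So tasks (a) and (b) determine $\phi^*$ up to $O(m\varepsilon)$, and we compare the result with $\ol\phi$. In task (c), we test whether the output is within $\varepsilon$ of $\ol\Gamma$. The test succeeds in the balanced case. Whenever it succeeds, $-\frac12H\Gamma^*H$ is within $m\varepsilon$ of $\ol\Sigma$ in spectral norm. Proposition~\ref{prop:expansion}(i) then gives $|\phi^*-\ol\phi|=O(m\varepsilon)$, which excludes the obstructed case.

These comparisons take time polynomial in the lengths of the input and the output. The input length is polynomial in $r$, and $\log(1/\varepsilon)=\Theta(r\log r)$. The two running times in the theorem would therefore decide satisfiability of a formula with $c$ clauses in polynomial time and in time $2^{o(r)}=2^{o(c)}$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
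Let $r$ be large, so that $m=(2qr)^{30}$. Consider the $2^r$ systems with $n=0$ and constant forms
\[
L=(L_1,\dots,L_r)\in\{0,1\}^{r-1}\times\{0,\tfrac12\}.
\]
Such a system is balanced if $L_r=0$. If $L_r=\frac12$, it has no solution and is obstructed. The two cases alternate in the lexicographic order.

The family \eqref{eq:pi} is the same for all these systems. It lies in an affine plane $\mathcal P$ with affine coordinates $(\pi_0,t)$. The quantities $a$, $S$, $\Delta$ and $c_j$ do not depend on $L$, and neither does the arc of Lemma~\ref{lem:calibration}. Write $T_L$ for the constant term in \eqref{eq:knap}. Then
\[
T_L=T_{(0,\dots,0)}+\Delta\sum_{j=1}^rc_{2r+j}L_j .
\]
At each point of $\mathcal R$, this is strictly increasing in the lexicographic order of $L$. Each $T_L$ increases strictly along the arc and has a zero there. These $2^r$ zeros are therefore distinct and occur along the arc in reverse lexicographic order. Each is calibrated for its own system. By Proposition~\ref{prop:main}, they lie alternately inside and outside $\FF_{m,k}$.

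The formulas in the proof of Proposition~\ref{prop:expansion} express the entries of $\ol Z$ as rational functions of $(\pi_0,t)$ of degree $m^{O(1)}$. The same degree bound follows for the nonconstant function $S=\det\ol Z/\det\ol Z_{UU}$. As the arc is analytic, it lies in the zero set of one irreducible factor $Q$ of the numerator of $S-h^{-2J-2}$, and $\deg Q=m^{O(1)}$.

By Bézout's theorem, each $P_i$ either vanishes on the whole arc or has at most $\deg P_i\cdot\deg Q$ zeros on it. The sign vectors at any two consecutive points among our $2^r$ points differ. So some $P_i$ of the second kind vanishes on the closed subarc between them. Each zero belongs to at most two such subarcs, and hence
\[
\sum_i\deg P_i\ \ge\ \frac{2^r-1}{2\deg Q}\ \ge\ 2^{r/2}
\]
for large $r$. Since $r=m^{1/30}/(2q)$, the theorem holds with $c=1/(4q)$.
\end{proof}

\end{document}
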